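\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}

\newcommand{\norm}[1]{\left\Vert#1\right\Vert}
\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathbb B}
\newcommand{\qed}{\hfill$\square$\medskip}
\DeclareMathOperator{\cl}{cl}
\renewcommand{\labelenumi}{\rm(\roman{enumi})}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{About Exact Thresholds for Convergence of Projection Methods\\ under Uniform $[q]$-regularity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much H\"older transversality (\emph{uniform $[q]$-regularity}) guarantees local convergence of projection methods for arbitrary closed sets in a Hilbert space.
Alternating projections are guaranteed to converge if and only if $q>3/4$, and averaged projections if and only if $q>2/3$.
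The exact worst-case rates are found.
For transversality with a gauge $\varphi$, the two criteria are the integrability at zero of $(\varphi(t)/t)^4$ and of $(\varphi(t)/t)^3$.
The second threshold is a barrier for all methods: for $q\le2/3$, every randomized algorithm with access to the projectors needs a number of projections exponential in the dimension, while for $2/3<q<1$, averaged projections have the optimal order of dimension-free complexity.
\end{abstract}

\section{Introduction}

Convergence analysis of projection methods is one of the main uses of regularity properties of collections of sets.
In the linear setting, \emph{uniform regularity} (or \emph{transversality}) needs no help from other assumptions.
For closed sets in a Euclidean space, it implies local linear convergence of averaged projections (Lewis, Luke and Malick \cite{LLM}) and of alternating projections (Drusvyatskiy, Ioffe and Lewis \cite{DIL}).

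Kruger and Thao \cite{KT} introduced the H\"older version of this property, \emph{uniform $[q]$-regularity}, together with the weaker $[q]$-semiregularity and $[q]$-subregularity.
Convergence rates were among their motivations.
Cuong and Kruger \cite{CK} replaced the power $t^q$ with a general function $\varphi$.

The available sublinear convergence results, however, rest on other hypotheses.
Borwein, Li and Tam \cite{BLT} treat convex sets.
Attouch, Bolte, Redont and Soubeyran \cite{ABRS} assume a Kurdyka--\L ojasiewicz inequality.
Closest to the present work are the papers of Noll and Rondepierre \cite{NR}, who combine an angle condition with a regularity condition on one set relative to the other, and of Bui and Kruger \cite[Section~5]{BK}, who use a nonlinear extension of the normal cone condition from \cite{DIL}.
Uniform $[q]$-regularity with $q<1$ gives no lower bound on the angles between Fr\'echet normals (Example~\ref{ex2}).
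We know of no earlier result deciding, for any $q\in(1/2,1)$, whether this property alone makes a projection method converge.

In this paper, we answer this question for all $q$.
There are three thresholds, listed in the table.
Each condition is necessary and sufficient for the conclusion to hold for all collections with the given regularity, and both rates ($q<1$) are attained.

\begin{center}
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{l|c|c|c}
Local conclusion & Order & Gauge & Rate of the iterates\\\hline
No stalling outside the intersection & $q>1/2$ & $\varphi(t)=o(\sqrt t)$ & \\
Averaged projections converge & $q>2/3$ & $\int_0^1(\varphi(t)/t)^3dt<\infty$ & $k^{-\frac{3q-2}{2-2q}}$\\
Alternating projections converge & $q>3/4$ & $\int_0^1(\varphi(t)/t)^4dt<\infty$ & $k^{-\frac{4q-3}{2-2q}}$
\end{tabular}
\end{center}

If one of the two sets is convex, the threshold for alternating projections drops to $2/3$.
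Moreover, the condition in the second row holds exactly when the local feasibility problem can be solved approximately, by any algorithm at all, with a number of projections independent of the dimension.

The positive results come from testing regularity against the ball which a projection certifies to be empty, using a translation much shorter than the radius of this ball.
The resulting inequalities are summed in the manner of \L ojasiewicz; cf.\ \cite{AMA,ABRS}.
The counterexamples use spirals, a familiar source of nonconvergent descent paths \cite{AMA}.
In particular, the planar sequence in Section~\ref{S3} follows the idea of Bauschke and Noll \cite{BN}.
The new task is to make the sets uniformly regular without letting the iterates profit from it.
Hiding random directions and revealing them one at a time is a standard way of proving complexity bounds \cite{NY,CDHS}.

Section~\ref{S2} contains definitions, estimates for gauges and examples.
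Alternating projections are treated in Section~\ref{S3} (Theorem~\ref{T1}) and averaged projections in Section~\ref{S4} (Theorem~\ref{T2}), which ends with the threshold $1/2$.
Section~\ref{S5} deals with arbitrary algorithms (Theorem~\ref{T3}).

Throughout, $X$ is a real Hilbert space with closed unit ball $\B$, and $B_\delta(x):=x+\delta\B$.
Products carry the Hilbert norm.
We write $d(x,\Omega)$ for the distance from $x$ to $\Omega$, $P_\Omega(x)$ for the set of points of $\Omega$ nearest to $x$, and $t_+:=\max\{t,0\}$.
In infinite dimensions, $P_\Omega(x)$ can be empty; the convergence statements apply to every sequence which satisfies the respective recursion.

\section{Uniform $\varphi$-regularity of collections of sets}\label{S2}

\subsection{Definitions}

\begin{definition}
A function $\varphi:[0,\infty)\to[0,\infty)$ with $\varphi(0)=0$ and $\varphi(1)=1$ is a \emph{gauge} if $\varphi(t)/t$ is nonincreasing and $\varphi(t)/\sqrt t$ is nondecreasing on $(0,\infty)$.
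It is \emph{strict} if $\varphi(t)=o(\sqrt t)$ as $t\downarrow0$.
We set
$$
I_p(\varphi):=\int_0^1\left(\frac{\varphi(t)}{t}\right)^pdt .
$$
\end{definition}

A gauge is continuous, increasing and subadditive, and $t\le\varphi(t)\le\sqrt t$ on $[0,1]$.
Hence $I_3\le I_4$.
If $I_3(\varphi)<\infty$, then $\varphi$ is strict, since otherwise $\varphi(t)/t$ dominates a multiple of $t^{-1/2}$.

\begin{definition}\label{D2}
A collection of closed sets $\Omega_1,\ldots,\Omega_m\subset X$ is \emph{uniformly $\varphi$-regular} at $\bar x\in\bigcap_{i}\Omega_i$, with constants $L\ge1$ and $\delta\in(0,1]$, if
\begin{equation}\label{UR}
\bigcap_{i=1}^m(\Omega_i-\omega_i-x_i)\cap\bigl(L\varphi(t)\B\bigr)\ne\emptyset
\end{equation}
whenever $t\in(0,\delta]$, $\omega_i\in\Omega_i\cap B_\delta(\bar x)$ and $x_i\in t\B$ $(i=1,\ldots,m)$.
\end{definition}

\begin{remark}
For $\varphi(t)=t^q$, $q\in[1/2,1]$, this is uniform $[q]$-regularity \cite[Definition~1(iii)]{KT}, and $I_p(\varphi)<\infty$ means $q>1-1/p$.
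The property weakens as $q$ decreases, so our counterexamples also cover $q<1/2$.
In general, up to the factor $L$, it is $\varphi$-transversality \cite[Definition~2.1(iii)]{CK}.
Only the behaviour of $\varphi$ near $0$, up to a constant factor, matters.
For instance, if $\varphi(t)$ is proportional to $t^{1-1/p}|\log t|^{-a}$ near $0$, then $I_p(\varphi)<\infty$ if and only if $a>1/p$.
\end{remark}

\subsection{Estimates for gauges}

Let $\varphi$ be strict.
The function $E(t):=\varphi(t)^2/t$ is continuous and nondecreasing, with $E(0+)=0$ and $E(1)=1$.
For $h\in(0,1]$, define
$$
\Delta(h):=\max\{t\in(0,1]\mid E(t)\le h\},\qquad \theta(h):=\sqrt{\Delta(h)/h},
$$
and put $\Delta(0):=0$.
The number $\theta(h)$ will play the role of the angle between the sets as seen by projections of length $h$.
In the H\"older case $\varphi(t)=t^q$, $q>1/2$, we have
\begin{equation}\label{nu}
\theta(h)=h^\nu,\qquad\text{where}\quad \nu:=\frac{1-q}{2q-1}.
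\end{equation}

\begin{lemma}\label{L1}
Let $\varphi$ be a strict gauge, $h\in(0,1]$ and $p\in\{3,4\}$.
\begin{enumerate}
\item $\varphi(\Delta(h))^2=h\Delta(h)$ and $\theta(h)=\Delta(h)/\varphi(\Delta(h))\le1$. Both $\Delta$ and $\theta$ are nondecreasing.
\item If $\lambda\in(0,1]$ and $r\ge\lambda\Delta(h)$, then $\varphi(r)^2\ge\lambda hr$. If $0\le r\le\Delta(h)$, then $r\le\theta(h)\varphi(r)$.
\item $I_p(\varphi)<\infty$ if and only if $\int_0^1\theta(u)^{2-p}du<\infty$.
\item If $\varphi(t)\le t^{1-1/p}$ on $[0,1]$, then $\theta(h)^{p-2}\ge h$.
\end{enumerate}
\end{lemma}

\noindent\textbf{Proof.}
Assertion (i) and the second part of (ii) follow from $E(\Delta(h))=h$ and the monotonicity of $t/\varphi(t)$.
Since $E(t)/t$ is nonincreasing, $r\ge\lambda\Delta(h)$ gives $E(r)\ge E(\lambda\Delta(h))\ge\lambda h$, which is the first part of (ii).
With $a:=p/2-1$, Tonelli's theorem yields
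$$
I_p(\varphi)=\int_0^1\frac{E(t)^{a+1}}{t^{a+1}}\,dt
=(a+1)\int_0^1u^a\int_{\Delta(u)}^1\frac{dt}{t^{a+1}}\,du
=\frac{a+1}{a}\int_0^1\bigl(\theta(u)^{2-p}-u^a\bigr)du,
$$
proving (iii).
For (iv), observe that $h\,\theta(h)^{2-p}=\varphi(t)^p/t^{p-1}$ with $t=\Delta(h)$.
\qed

The next lemma allows us to assume $\varphi(t)\le t^{1-1/p}$ when constructing counterexamples.

\begin{lemma}\label{L2}
Let $\varphi$ be a gauge, $p\in\{3,4\}$ and $I_p(\varphi)=\infty$.
Then $\psi(t):=\min\{\varphi(t),t^{1-1/p}\}$ is a strict gauge with $I_p(\psi)=\infty$, and uniform $\psi$-regularity implies uniform $\varphi$-regularity with the same constants.
\end{lemma}

\noindent\textbf{Proof.}
Only the divergence needs checking, and it is clear if $\psi=\varphi$ near $0$.
Otherwise, $(\psi(t_j)/t_j)^p=1/t_j$ along a sequence $t_j\downarrow0$.
By monotonicity, $\int_0^{t_j}(\psi(t)/t)^pdt\ge1$ for all $j$.
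\qed

We also use a standard fact about recursions.

\begin{lemma}\label{L3}
Let $\nu,\kappa>0$ and $d_k\ge0$ $(k=0,1,\ldots)$.
\begin{enumerate}
\item If $d_{k+1}\le d_k(1-\kappa d_k^{2\nu})$ for all $k$, then $d_k\le(2\nu\kappa k)^{-1/(2\nu)}$ for $k\ge1$.
\item If $d_0>0$, $\kappa d_k^{2\nu}\le1/2$ and $d_{k+1}\ge d_k(1-\kappa d_k^{2\nu})$ for all $k$, then $\inf_{k\ge1}k^{1/(2\nu)}d_k>0$.
\end{enumerate}
\end{lemma}

\noindent\textbf{Proof.}
The function $((1-x)^{-2\nu}-1)/x$ is at least $2\nu$ on $(0,1)$ and is bounded on $(0,1/2]$.
Hence, while $d_{k+1}>0$, the differences $d_{k+1}^{-2\nu}-d_k^{-2\nu}$ are at least $2\nu\kappa$ in case (i) and are bounded above in case (ii).
\qed

\subsection{Examples}

\begin{example}
Let $Y$ be a Hilbert space and let $f_1,\ldots,f_m:Y\to\R$ satisfy $|f_i(y)-f_i(y')|\le K\varphi(\norm{y-y'})$.
Their epigraphs are uniformly $\varphi$-regular at every common point: the vector $(0,(K+1)\varphi(t))$ belongs to the set in \eqref{UR} with $L=K+1$.
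Thus, the results below apply to epigraphs of arbitrary, possibly nowhere differentiable, H\"older functions.
\end{example}

Regularity in all further examples is verified with the following criterion.

\begin{lemma}\label{L4}
Let $X=Y\times Z$, let $A\subset X$ and $W\subset Y$ be closed, $B:=W\times Z$ and $\bar x\in A\cap B$.
Suppose that, for all $(y,z)\in A\cap B_1(\bar x)$ and $y'\in B_2(y)$, there is a $z'$ with $(y',z')\in A$ and $\norm{z'-z}\le K\varphi(\norm{y'-y})$.
Then $\{A,B\}$ is uniformly $\varphi$-regular at $\bar x$ with $L=2K+2$ and $\delta=1$.
\end{lemma}

\noindent\textbf{Proof.}
Let $a=(y,z)\in A\cap B_1(\bar x)$, $b\in B$, $t\le1$ and $x_i=(y_i,z_i)\in t\B$ $(i=1,2)$.
Choose $z'$ for $y':=y+y_1-y_2$ and put $u:=(-y_2,z'-z-z_1)$.
Then $a+x_1+u=(y',z')\in A$, $b+x_2+u\in B$, and $\norm u\le2t+K\varphi(2t)\le(2K+2)\varphi(t)$.
\qed

\begin{example}\label{ex2}
Let $q\in[1/2,1)$, $W:=\{0\}\cup\{1/j\mid j\ge1\}$, $A:=\{(y,z)\in\R^2\mid z\ge d(y,W)^q\}$ and $B:=(-W)\times\R$.
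By Lemma~\ref{L4}, the pair is uniformly $[q]$-regular at $0$.
Yet, for $a:=(1/j,0)\in A\setminus B$ and $b:=-a\in B\setminus A$, the vector $b-a$ is a Fr\'echet normal to $A$ at $a$, and $a-b$ is a Fr\'echet normal to $B$ at $b$.
\end{example}

\section{Alternating projections}\label{S3}

A sequence of \emph{alternating projections} for closed sets $A,B\subset X$ satisfies
\begin{equation}\label{AP}
x_{2k+1}\in P_A(x_{2k}),\qquad x_{2k+2}\in P_B(x_{2k+1})\qquad(k=0,1,\ldots).
\end{equation}

\begin{theorem}\label{T1}
Let $\varphi$ be a gauge.
\begin{enumerate}
\item Suppose $I_4(\varphi)<\infty$ and $\{A,B\}$ is uniformly $\varphi$-regular at $\bar x$.
There is an $r>0$, depending only on $\varphi$, $L$ and $\delta$, such that every sequence \eqref{AP} with $x_0\in B_r(\bar x)$ has finite length and converges to a point $\hat x\in A\cap B$.
If $\varphi(t)=t^q$ with $3/4<q<1$, then
$$
\norm{x_k-\hat x}=O\bigl(k^{-\frac{4q-3}{2-2q}}\bigr).
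$$
\item Suppose $I_4(\varphi)=\infty$.
There are closed sets $A,B\subset\R^3$, uniformly $\varphi$-regular at a point $\bar x$, and starting points arbitrarily close to $\bar x$ from which every sequence \eqref{AP} has a whole circle as its set of cluster points.
\item For each $q\in(3/4,1)$, there are a pair in $\R^3$, uniformly $[q]$-regular at a point $\bar x$, and starting points arbitrarily close to $\bar x$ from which every sequence \eqref{AP} converges to $\bar x$ with $\liminf_k k^{\frac{4q-3}{2-2q}}\norm{x_k-\bar x}>0$.
\end{enumerate}
\end{theorem}

The theorem will be deduced from two propositions.
The first one estimates the progress made in a single step.

\begin{proposition}\label{P1}
Let $\varphi$ be strict, let $\{A,B\}$ be uniformly $\varphi$-regular at $\bar x$, and $c:=1/(4L^2)$.
If $b\in B$ and $a\in P_A(b)$ both lie in $B_{\delta/2}(\bar x)$ and $d:=\norm{a-b}>0$, then
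$$
d(a,B)\le d\left(1-\frac c4\,\theta(cd)^2\right).
$$
\end{proposition}

\noindent\textbf{Proof.}
Put $e:=(a-b)/d$ and $t:=\Delta(cd)\le d\le\delta$.
Apply \eqref{UR} at $a$ and $b$ with the translations $0$ and $te$.
This gives a vector $u$ such that
$$
a+u\in A,\qquad b+te+u\in B,\qquad \norm u^2\le L^2\varphi(t)^2=dt/4 .
$$
Since $a\in P_A(b)$, we have $\norm{de+u}\ge d$, that is, $-2d\langle e,u\rangle\le\norm u^2$.
Therefore
$$
d(a,B)^2\le\norm{(d-t)e-u}^2\le(d-t)^2+2\norm u^2\le d^2-\frac{dt}2\le\left(d-\frac t4\right)^2 .
$$
It remains to substitute $t=cd\,\theta(cd)^2$.
\qed

The counterexamples are built on the spiral $S(s):=(1+1/s)(\cos s,\sin s)$, $s\ge100$.
Its speed is less than $1.1$.
Projecting onto the unit disc and comparing radii, respectively, we get
\begin{equation}\label{sp}
\norm{S(s)-S(s')}\ge
\begin{cases}
0.9\,|s-s'| & \text{if } |s-s'|\le1,\\
1/(2s^2) & \text{if } |s-s'|\ge1.
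\end{cases}
\end{equation}

Given a strict gauge $\varphi$, define
$$
g_0:=1/2,\qquad \eta_k:=\Delta(2g_k)/20,\qquad g_{k+1}:=g_k-\eta_k .
$$
Then $0.9g_k\le g_{k+1}<g_k$, the sequence $(\eta_k)$ is nonincreasing, and $g_k\to0$.
Starting from $s_0:=100$, choose $s_{k+1}\in(s_k,s_k+1)$ so that the points $w_k:=S(s_k)$ satisfy $\norm{w_{k+1}-w_k}=g_k$.
Then
\begin{equation}\label{sk}
g_k/1.1\le s_{k+1}-s_k\le g_k/0.9 .
\end{equation}
Let $W_1$, $W_{-1}$ and $W$ be the closures of the sets of points $w_i$ with $i\equiv0\pmod4$, $i\equiv2\pmod4$ and $i$ odd, respectively.
In $\R^2\times\R$, consider
\begin{equation}\label{AB1}
A:=\bigcup_{\chi=\pm1}\bigl\{(y,z)\mid \chi z\ge40\,\varphi(d(y,W_\chi))\bigr\},\qquad B:=W\times\R .
\end{equation}
Thus $A$ consists of cusps with tips at the even points $w_i$, opening alternately upwards and downwards.

\begin{proposition}\label{P2}
The pair \eqref{AB1} is uniformly $\varphi$-regular at $(\bar w,0)$ for every cluster point $\bar w$ of $(w_k)$.
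If $g_ks_k^2\to0$, then, for all large odd $k$, every sequence \eqref{AP} with $x_0=(w_k,0)$ satisfies $\norm{x_j-(w_{k+j},0)}=O(g_{k+j})$ as $j\to\infty$.
\end{proposition}

\noindent\textbf{Proof.}
As $g_k\to0$, the point $\bar w$ belongs to $W_1\cap W_{-1}\cap W$.
By the subadditivity of $\varphi$, Lemma~\ref{L4} applies with $z':=z+40\chi\varphi(\norm{y'-y})$.
This proves the first assertion.

Next, for all large $k$,
\begin{equation}\label{sep}
\norm{w_i-w_k}\ge g_{k-1}\qquad\text{for all } i\notin\{k,k+1\}.
\end{equation}
For $i=k-1$ this is an equality.
If $|i-k|\ge2$, then $|s_i-s_k|\ge(g_k+g_{k+1})/1.1\ge1.5g_{k-1}$, and \eqref{sep} follows from \eqref{sp} and $g_ks_k^2\to0$.
In particular, each $w_k$ with large $k$ belongs to exactly one of the sets $W_1$, $W_{-1}$, $W$.

For large odd $k$, let $\chi_k$ be the sign for which $w_{k+1}\in W_{\chi_k}$.
Call $(w_k,z)$ \emph{admissible} if
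$$
\chi_kz\le0\qquad\text{and}\qquad z^2\le g_{k-1}\eta_{k-1}/4 .
$$
We show that two projections take such a point to an admissible point $(w_{k+2},z')$.

Let $(y',z')\in P_A(w_k,z)$.
There are a sign $\chi$ and a point $w\in W_\chi$ such that $\chi z'\ge40\varphi(r)$, where $r:=\norm{y'-w}$.
By Lemma~\ref{L1}(ii) with $\lambda=1/400$, for every $h\in(0,1]$,
\begin{equation}\label{imp}
r\ge\Delta(h)/400\quad\Longrightarrow\quad z'^2\ge4hr .
\end{equation}
Comparison with the point $(w_{k+1},0)\in A$ gives
\begin{equation}\label{cmp}
\norm{y'-w_k}^2+z'^2-2zz'\le g_k^2 .
\end{equation}

Suppose $w\ne w_{k+1}$ and write $g:=g_{k-1}$.
By \eqref{sep}, $\norm{w-w_k}\ge g$, so $\norm{y'-w_k}^2\ge g^2-2gr$.
Also, $2zz'\le z'^2/2+2z^2$ and $g^2-g_k^2\ge g\eta_{k-1}$.
Hence \eqref{cmp} yields
$$
z'^2/2-2gr\le2z^2-g\eta_{k-1}\le-g\eta_{k-1}/2 .
$$
This implies both $r\ge\eta_{k-1}/4$ and $z'^2<4gr$.
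By \eqref{imp}, the latter gives $r<\Delta(g)/400\le\eta_{k-1}/20$, a contradiction.

Thus $w=w_{k+1}$, $\chi=\chi_k$ and $zz'\le0$.
Now $\norm{y'-w_k}^2\ge g_k^2-2g_kr$, and \eqref{cmp} gives $z'^2\le2g_kr$.
By \eqref{imp} and the inequality $g_k\le2g_{k+1}$,
\begin{equation}\label{rz}
r<\frac{\Delta(g_k)}{400}\le\frac{\eta_{k+1}}{20},\qquad
z'^2\le\frac{g_k\eta_{k+1}}{10}\le\frac{g_{k+1}\eta_{k+1}}4 .
\end{equation}
We have $\norm{y'-w_{k+2}}\le g_{k+1}+r<g_k-r$.
By \eqref{sep} with $k+1$ in place of $k$, all other points of $W$ are at distance at least $g_k-r$ from $y'$.
Hence $P_B(y',z')=\{(w_{k+2},z')\}$.
This point is admissible because of \eqref{rz} and $\chi_{k+2}=-\chi_k$.
Since $(w_k,0)$ is admissible, the second assertion follows by induction from \eqref{rz}.
\qed

\noindent\textbf{Proof of Theorem~\ref{T1}.}
(i) With $c$ from Proposition~\ref{P1}, set
$$
G(d):=\frac4c\int_0^d\frac{dh}{\theta(ch)^2}.
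$$
It is finite by Lemma~\ref{L1}(iii).
Choose $r>0$ with $4r+G(2r)\le\delta/2$, and let $x_0\in B_r(\bar x)$.
The numbers $d_k:=\norm{x_{k+1}-x_k}$ $(k\ge1)$ are nonincreasing, and $d_1\le\norm{x_1-\bar x}\le2r$.
If some $d_k$ vanishes, the sequence is constant from then on and lies in $A\cap B$; so assume that all are positive.

Whenever $x_k,x_{k+1}\in B_{\delta/2}(\bar x)$, Proposition~\ref{P1}, with the sets interchanged if necessary, gives
\begin{equation}\label{rec1}
d_k-d_{k+1}\ge\frac c4\,d_k\,\theta(cd_k)^2,
\end{equation}
and therefore $d_k\le G(d_k)-G(d_{k+1})$, as $\theta$ is nondecreasing.
The points $x_1,x_2$ lie in $B_{\delta/2}(\bar x)$.
If $x_1,\ldots,x_{k+1}$ do, then
$$
\norm{x_{k+2}-\bar x}\le2r+G(d_1)+d_{k+1}\le\delta/2 .
$$
Hence \eqref{rec1} holds for all $k\ge1$ and $\sum_{j\ge k}d_j\le G(d_k)$.
The sequence converges, and its limit belongs to both sets.
In the H\"older case, Lemma~\ref{L3}(i) gives $d_k=O(k^{-1/(2\nu)})$, the function $G(d)$ is a multiple of $d^{1-2\nu}$, and $\frac1{2\nu}-1=\frac{4q-3}{2-2q}$.

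(ii) By Lemma~\ref{L2}, we can assume $\varphi(t)\le t^{3/4}$.
Consider the pair \eqref{AB1}.
Lemma~\ref{L1}(iv) gives $\eta_k=g_k\theta(2g_k)^2/10\ge g_k^2/5$, whence
$$
g_k\le5\eta_k/g_k\le5\log(g_k/g_{k+1}).
$$
By \eqref{sk}, $s_k\le100+6\log(g_0/g_k)$, so $g_ks_k^2\to0$.
On the other hand, once $g_k\le1/3$,
$$
g_k=\frac{10\,\eta_k}{\theta(2g_k)^2}\ge10\int_{g_{k+1}}^{g_k}\frac{dh}{\theta(3h)^2},
$$
and $\sum g_k=\infty$ by Lemma~\ref{L1}(iii).
Thus $s_k\to\infty$ and $s_{k+1}-s_k\to0$.
The cluster points of $(w_k)$, and of its odd terms, form the unit circle.
Proposition~\ref{P2} completes the proof.

(iii) Take \eqref{AB1} with $\varphi(t)=t^q$.
By Lemma~\ref{L3}, $g_k$ lies between two positive multiples of $k^{-1/(2\nu)}$, and $2\nu<1$.
Hence $(s_k)$ is bounded and $(w_k)$ converges to some $\bar w$.
By \eqref{sp} and \eqref{sk}, $\norm{w_k-\bar w}\ge0.8\sum_{j\ge k}g_j$ for large $k$.
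This sum has order $k^{1-1/(2\nu)}$ and dominates the error $O(g_k)$ in Proposition~\ref{P2}.
\qed

\begin{remark}
For $q=1$ we have $\theta\equiv1$, and \eqref{rec1} recovers the linear convergence under transversality proved in \cite{DIL}.
\end{remark}

\section{Averaged projections}\label{S4}

Let $\Omega_1,\ldots,\Omega_m$ $(m\ge1)$ be closed sets and $C$ a closed convex set in $X$.
We consider the iteration
\begin{equation}\label{AV}
x_0\in C,\qquad x_{k+1}=P_C\Bigl(\frac1m\sum_{i=1}^m\omega_{i,k}\Bigr),\quad\text{where }\omega_{i,k}\in P_{\Omega_i}(x_k).
\end{equation}
With $C=X$, this is the method of \emph{averaged projections}; adding $X$ to a collection does not affect \eqref{UR}.
With $m=1$, it produces the even iterates of alternating projections between a closed set and a convex set.

\begin{theorem}\label{T2}
Let $\varphi$ be a gauge.
\begin{enumerate}
\item Suppose $I_3(\varphi)<\infty$ and $\{\Omega_1,\ldots,\Omega_m,C\}$ is uniformly $\varphi$-regular at $\bar x$.
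There is an $r>0$, depending only on $\varphi$, $L$, $\delta$ and $m$, such that every sequence \eqref{AV} with $x_0\in B_r(\bar x)$ has finite length and converges to a point $\hat x\in C\cap\bigcap_i\Omega_i$.
If $\varphi(t)=t^q$ with $2/3<q<1$, then
$$
\norm{x_k-\hat x}=O\bigl(k^{-\frac{3q-2}{2-2q}}\bigr).
$$
\item Suppose $I_3(\varphi)=\infty$.
There are a closed set $A$ and a hyperplane $B$ in $\R^4$, uniformly $\varphi$-regular at a point $\bar x$, and starting points arbitrarily close to $\bar x$ from which every sequence of averaged or alternating projections for $\{A,B\}$ has a whole circle as its set of cluster points.
\item For each $q\in(2/3,1)$, there are a closed set and a hyperplane in $\R^4$, uniformly $[q]$-regular at a point $\bar x$, and starting points arbitrarily close to $\bar x$ from which every sequence of either method converges to $\bar x$ with $\liminf_k k^{\frac{3q-2}{2-2q}}\norm{x_k-\bar x}>0$.
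\end{enumerate}
\end{theorem}

Again, we begin with a single step.
Set
$$
D(x):=\Bigl(\frac1m\sum_{i=1}^md(x,\Omega_i)^2\Bigr)^{1/2}.
$$

\begin{proposition}\label{P3}
Let $x^+$ be obtained from $x\in C$ by one step of \eqref{AV}, $D:=D(x)$ and $\sigma:=\norm{x^+-x}$.
\begin{enumerate}
\item $D(x^+)^2\le D^2-\sigma^2$.
\item Let $\varphi$ be strict, $\{\Omega_1,\ldots,\Omega_m,C\}$ be uniformly $\varphi$-regular at $\bar x$, and $c:=1/(2\sqrt mL^2)$.
If $x\in B_{\delta/2}(\bar x)$ and $D>0$, then
\begin{equation}\label{rec2}
D-D(x^+)\ge\frac c4\,\sigma\,\theta(cD)\ge\frac{c^2}8\,D\,\theta(cD)^2 .
\end{equation}
\end{enumerate}
\end{proposition}

\noindent\textbf{Proof.}
Let $\omega_i\in P_{\Omega_i}(x)$ be the chosen points, $\omega$ their mean, and $V:=\frac1m\sum_i\norm{\omega_i-\omega}^2$.

(i) We have $D^2=V+\norm{\omega-x}^2$ and $D(x^+)^2\le V+\norm{\omega-x^+}^2$.
As $C$ is convex and $x\in C$, $\norm{\omega-x}^2\ge\norm{\omega-x^+}^2+\sigma^2$.

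(ii) The points $\omega_i$ and $x^+$ lie within $\delta/2$ of $x$, hence in $B_\delta(\bar x)$, and $D\le\delta/2$.
Put
$$
t:=\Delta(cD)\le\delta,\qquad \lambda:=\frac t{\sqrt mD}\le1,\qquad \rho:=L\varphi(t).
$$
By Lemma~\ref{L1}(i), $\rho^2=L^2cDt=\lambda D^2/2$ and $\rho\ge cD\,\theta(cD)$.
Apply \eqref{UR} at $\omega_1,\ldots,\omega_m,x^+$ with the translations $\lambda(x-\omega_1),\ldots,\lambda(x-\omega_m),0$, whose norms do not exceed $t$.
We obtain a vector $u\in\rho\B$ such that
$$
\omega_i+\lambda(x-\omega_i)+u\in\Omega_i\quad(i=1,\ldots,m),\qquad x^++u\in C .
$$
The last inclusion gives $\langle\omega-x^+,u\rangle\le0$, and so $\langle\omega-x,u\rangle\le\sigma\rho$.
The others give $d(x,\Omega_i)\le\norm{(1-\lambda)(\omega_i-x)+u}$.
Squaring and averaging, we get
$$
D^2\le(1-\lambda)D^2+2\sigma\rho+\rho^2 .
$$
Since $\lambda D^2=2\rho^2$, it follows that $\sigma\ge\rho/2\ge cD\,\theta(cD)/2$.
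By (i), $D-D(x^+)\ge\sigma^2/(2D)$, and \eqref{rec2} follows.
\qed

The counterexamples in this and the next section are assembled from the planar sets
$$
M_h:=\bigl\{(y,\xi)\in\R^2\mid y^2+\tfrac14(|\xi|-\tau)_+^2\ge h^2\bigr\}\qquad(h\ge0),
$$
where $\tau\ge0$ is a parameter.
These sets will be placed along a curve $h\mapsto\gamma(h)$.
Motion along the curve provides regularity for short translations.
The coordinate $\xi$ provides it for long ones, but is ignored by the projections.

\begin{lemma}\label{L5}
\begin{enumerate}
\item Let $(y,\xi)\in M_h$, $y'\in\R$ and $e:=|y'-y|$.
Then $(y',\xi)\in M_{(h-e)_+}$, and $(y',\xi')\in M_h$ for some $\xi'$ with $|\xi'-\xi|=\tau+\sqrt{8he}$.
\item If $y\in\R$ and $|\xi|\le\tau$, then $d((y,\xi),M_h)=(h-|y|)_+$, and every nearest point has the form $(y',\xi)$ with $|y'|=\max\{h,|y|\}$.
\end{enumerate}
\end{lemma}

\noindent\textbf{Proof.}
(i) The first inclusion is the triangle inequality.
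For the second, move $\xi$ away from $0$ by $\tau+\sqrt{8he}$ and put $y_0:=\min\{|y|,h\}$.
Then $y'^2\ge y_0^2-2he$ and $\frac14(|\xi'|-\tau)^2\ge\frac14\xi^2+2he\ge h^2-y_0^2+2he$.

(ii) This is trivial when $|y|\ge h$.
Every $(y',\xi')\in M_h$ satisfies $y'^2+\frac14(\xi'-\xi)^2\ge h^2$.
Hence $M_h$ meets the closed disc of radius $h$ about $(0,\xi)$ exactly at $(\pm h,\xi)$, which settles the case $|y|<h$.
\qed

\begin{lemma}\label{L6}
Let $\varphi$ be strict, $0\le\alpha\le\beta\le1$, $\beta>0$ and $\tau:=\varphi(\Delta(\alpha/2))$.
Let $J:=[0,\beta]$ if $\alpha>0$ and $J:=(0,\beta]$ if $\alpha=0$.
Suppose a map $\gamma$ from $J$ to a Euclidean space satisfies
$$
\norm{\gamma(h)-\gamma(h')}\le K\int_{h'}^h\frac{du}{\theta(\max\{u,\alpha\})}\qquad(h'\le h).
$$
Then, for any $h\in J$, $(y,\xi)\in M_h$ and $y'\in\R$, there are $h'\in J$ and $\xi'$ such that $(y',\xi')\in M_{h'}$ and
$$
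|\xi'-\xi|+\norm{\gamma(h')-\gamma(h)}\le\max\{5,K\}\,\varphi(|y'-y|).
$$
\end{lemma}

\noindent\textbf{Proof.}
Put $e:=|y'-y|$ and $\tilde h:=\max\{h,\alpha\}/2$.

\emph{Case 1: $e\ge\Delta(\tilde h)$.}
Take $h':=h$ and $\xi'$ from Lemma~\ref{L5}(i).
Here $\tau\le\varphi(e)$, and $\sqrt{8he}\le4\varphi(e)$ by Lemma~\ref{L1}(ii).

\emph{Case 2: $e<\Delta(\tilde h)$.}
Take $\xi':=\xi$ and $h':=(h-e)_+$.
As $e<\tilde h$, we have $h'\in J$ and $\max\{u,\alpha\}\ge\tilde h$ on $[h',h]$.
Hence $\norm{\gamma(h')-\gamma(h)}\le Ke/\theta(\tilde h)\le K\varphi(e)$ by Lemma~\ref{L1}(ii).
\qed

Given a strict gauge, take $\tau=0$ and define, for $h\in(0,1]$,
$$
s(h):=100+20\int_h^1\frac{du}{\theta(u)},\qquad \gamma(h):=S(s(h)).
$$
Let $\Lambda\subset\R^2$ be the set of cluster points of $\gamma(h)$ as $h\downarrow0$.
Consider the closed subsets of $\R\times\R\times\R^2$
\begin{equation}\label{AB2}
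A:=\bigcup_{0<h\le1}\bigl(M_h\times\{\gamma(h)\}\bigr)\cup(\R^2\times\Lambda),\qquad B:=\{0\}\times\R^3 .
\end{equation}
Fix $\mu\in[0,1]$ such that $\theta(h)\le h^\mu$ on $(0,1]$; the value $\mu=0$ is always allowed.
A point $(y,0,z)$ is called \emph{$h$-admissible} if $|y|\le h/2$ and $\norm{z-\gamma(h)}\le h^{1+\mu}/2$.

\begin{proposition}\label{P4}
The pair \eqref{AB2} is uniformly $\varphi$-regular at every point of $\{(0,0)\}\times\Lambda$, with $L=46$ and $\delta=1$.
Suppose $h\,s(h)^2\to0$ as $h\downarrow0$.
Let $h_0>0$ be small enough and $x_0:=(0,0,\gamma(h_0))$.
Let $(x_k)$ satisfy \eqref{AV} either with $\Omega_1=A$, $\Omega_2=B$, $C=\R^4$, or with $m=1$, $\Omega_1=A$, $C=B$.
Then each $x_k$ is $h_k$-admissible for some $h_k\in(0,1]$, and
$$
h_k\to0,\qquad h_{k+1}\ge h_k\bigl(1-h_k^{2\mu}/10\bigr),\qquad s(h_{k+1})-s(h_k)\to0,\qquad d(x_k,A)\le 1.5h_k .
$$
\end{proposition}

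\noindent\textbf{Proof.}
Regularity follows from Lemma~\ref{L4} with $Y=\R$ and Lemma~\ref{L6} with $\alpha=0$, $\beta=1$, $K=22$.
On $\R^2\times\Lambda$, the coordinate $y$ can be changed freely.

Choose $\bar h\le1$ such that $3h<1/(2s(h)^2)$ and $h+d(\gamma(h),\Lambda)\le1/2$ for all $h\le\bar h$.
If $h\le\bar h$ and $\norm{\gamma(h')-\gamma(h)}\le3h$, then \eqref{sp} forces $|s(h')-s(h)|<1$, and so
\begin{equation}\label{loc}
\norm{\gamma(h')-\gamma(h)}\ge0.9\,|s(h')-s(h)|\ge18\,h^{-\mu}(h-h')_+ .
\end{equation}
In particular, $h'\ge5h/6$ for all such $h'$.
Hence no point of $\Lambda$ lies within $2h$ of $\gamma(h)$.

Let $x=(y,0,z)$ be $h$-admissible with $h\le\bar h$, let $e:=\norm{z-\gamma(h)}$, and $a\in P_A(x)$.
We have $d(x,A)^2\le(h-|y|)^2+e^2\le(1.5h)^2$, so the last component of $a$ lies within $2h$ of $\gamma(h)$.
By the above and Lemma~\ref{L5}(ii), $a=(y',0,\gamma(h'))$, where $|y'|=\max\{h',|y|\}=h'$ and \eqref{loc} holds.
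With $e':=\norm{z-\gamma(h')}$, the minimality of $a$ and \eqref{loc} give
$$
e'^2-e^2\le(h-|y|)^2-(h'-|y|)^2\le2h(h-h')_+\le h^{1+\mu}(e+e')/9 .
$$
Thus $e'\le e+h^{1+\mu}/9\le\frac{11}{18}h^{1+\mu}$.
Using \eqref{loc} again,
$$
h-h'\le h^\mu(e+e')/18\le h^{1+2\mu}/10,\qquad |s(h')-s(h)|\le3h .
$$
The next iterate is either $(y'/2,0,(z+\gamma(h'))/2)$ or $(0,0,\gamma(h'))$.
Both points are $h'$-admissible, because $h'\ge0.9h$ implies $e'\le h'^{1+\mu}$.

Moreover, $h'=|y'|\le d(x,A)+d(x,B)\le2D(x)$ for both methods.
Let $h_0\le\bar h/2$.
By Proposition~\ref{P3}(i), $D(x_k)\le D(x_0)\le h_0$.
The argument can therefore be repeated indefinitely, with $h_{k+1}\le2D(x_k)\le\bar h$.
Each $x_k$ lies within $1/2$ of a point of $\{(0,0)\}\times\Lambda$, so \eqref{rec2} holds at every step with the same $c$.
Consequently, $D(x_k)\to0$ and $h_k\to0$.
\qed

\noindent\textbf{Proof of Theorem~\ref{T2}.}
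(i) With $c$ from Proposition~\ref{P3}, the function
$$
H(d):=\frac4c\int_0^d\frac{dh}{\theta(ch)}
$$
is finite by Lemma~\ref{L1}(iii).
Choose $r>0$ with $r+H(r)\le\delta/2$, and put $D_k:=D(x_k)$, so that $D_0\le r$.
While $x_k\in B_{\delta/2}(\bar x)$, Proposition~\ref{P3} gives
$$
\norm{x_{k+1}-x_k}\le H(D_k)-H(D_{k+1}).
$$
By induction, the sequence stays in this ball, and its length from $x_k$ onwards is at most $H(D_k)$.
By \eqref{rec2}, $D_k\to0$, so the limit belongs to all the sets.
In the H\"older case, $D_k=O(k^{-1/(2\nu)})$ by Lemma~\ref{L3}(i), $H(d)$ is a multiple of $d^{1-\nu}$, and $\frac{1-\nu}{2\nu}=\frac{3q-2}{2-2q}$.

(ii) By Lemma~\ref{L2}, we can assume $\varphi(t)\le t^{2/3}$.
Then Lemma~\ref{L1}(iv) gives $s(h)\le100+20\log(1/h)$, while Lemma~\ref{L1}(iii) gives $s(h)\to\infty$ as $h\downarrow0$.
Proposition~\ref{P4} with $\mu=0$ shows that $s(h_k)\to\infty$ with vanishing increments.
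Hence the set of cluster points of $(x_k)$ is $\{(0,0)\}\times\Lambda$, and $\Lambda$ is the unit circle.

(iii) Take $\varphi(t)=t^q$ and $\mu=\nu\in(0,1)$.
Now $s$ is bounded, $\Lambda$ is a single point $\bar z$, and $\norm{\gamma(h)-\bar z}\ge18h^{1-\nu}$ for small $h$, by \eqref{sp}.
By Proposition~\ref{P4}, $x_k\to\bar x:=(0,0,\bar z)$ and $\norm{x_k-\bar x}\ge17h_k^{1-\nu}$ for large $k$.
Lemma~\ref{L3}(ii) gives the required bound.

In (ii) and (iii), the intermediate points $a\in P_A(x_k)$ of alternating projections lie within $1.5h_k$ of $x_k$, so including them does not change the conclusions.
\qed

\begin{remark}
The pair \eqref{AB2} has the other two properties from \cite[Definition~1]{KT} with $q=1$.
It is semiregular because $A\supset\R^2\times\Lambda$.
It is subregular because any $(y,\xi,z)\in A$ is turned into a point of $A\cap B$ by replacing $y$ with $0$ and increasing $|\xi|$ by $2|y|$.
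Thus, assuming these two properties in addition does not lower the threshold $2/3$.
\end{remark}

For $1/2<q\le2/3$, the iterates can wander, but they cannot settle near $\bar x$ outside the intersection.

\begin{proposition}\label{P5}
\begin{enumerate}
\item Let $\varphi$ be strict and the collection be uniformly $\varphi$-regular at $\bar x$.
If a sequence \eqref{AP} or \eqref{AV} starts in $B_{\delta/8}(\bar x)$ and has a cluster point there, then all its cluster points belong to the intersection.
\item If the gauge $\varphi$ is not strict, this fails for both methods for some closed set and hyperplane in $\R^3$, with starting and cluster points arbitrarily close to $\bar x$.
\end{enumerate}
\end{proposition}

\noindent\textbf{Proof.}
(i) The sequences $(d_k)_{k\ge1}$ and $(D(x_k))$ are nonincreasing, and $d_1\le\delta/4$.
Inequality \eqref{rec1}, respectively \eqref{rec2}, applies infinitely often unless the sequence reaches zero.
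Hence the limit is zero.

(ii) Here $\varphi$ dominates a multiple of $\sqrt t$.
With $\tau=0$, let $A$ be the union of the sets $M_{z^2}\times\{z\}$ over $z\in\{0\}\cup\{2^{-j}\mid j\ge2\}$, and $B:=\{0\}\times\R^2$.
By Lemmas~\ref{L4} and \ref{L5}(i), the pair is uniformly $[1/2]$-regular at $0$.
For $z=2^{-j}$, all other levels are at distance at least $z/2>z^2$.
By Lemma~\ref{L5}(ii), $(0,0,z)\notin A$ is a fixed point of $P_BP_A$, and $(z^2/2,0,z)\notin A$ is a fixed point of averaged projections.
\qed

\section{Complexity of general projection methods}\label{S5}

We now show that the criterion $I_3(\varphi)<\infty$ belongs to the feasibility problem itself and not to a particular method.

Fix a gauge $\varphi$ and numbers $L\ge12$ and $r>0$.
Let $\mathcal F_n$ be the class of pairs $\{A,B\}$ of closed sets in $\R^n$ which are uniformly $\varphi$-regular, with constants $L$ and $\delta=1$, at some point $\bar x\in r\B$.
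An algorithm learns about the pair only through \emph{queries}: it names a point $x\in\R^n$ and receives the whole sets $P_A(x)$ and $P_B(x)$.
Each query and the final output may depend on the previous answers, on a random seed, and on $n,\varphi,L,r,\varepsilon$.
Denote by $N_n(\varepsilon)$ the least $N$ for which some algorithm with $N$ queries, for every pair in $\mathcal F_n$, outputs with probability at least $1/2$ a point $x$ satisfying
\begin{equation}\label{goal}
\max\{d(x,A),d(x,B)\}\le\varepsilon .
\end{equation}

\begin{theorem}\label{T3}
\begin{enumerate}
\item If $I_3(\varphi)<\infty$ and $r$ is small enough, then $\sup_nN_n(\varepsilon)<\infty$ for every $\varepsilon>0$.
\item If $I_3(\varphi)=\infty$, then, for every $r>0$, there are $\varepsilon,\kappa>0$ such that $N_n(\varepsilon)\ge e^{\kappa n}$ for all large $n$.
\item If $\varphi(t)=t^q$ with $2/3<q<1$ and $r$ is small enough, then there are $\kappa_1,\kappa_2>0$ such that, for all small $\varepsilon>0$,
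$$
\kappa_1\,\varepsilon^{-\frac{2-2q}{2q-1}}\le\sup_nN_n(\varepsilon)\le\kappa_2\,\varepsilon^{-\frac{2-2q}{2q-1}} .
$$
\end{enumerate}
The upper bounds are achieved by averaged projections started at the origin.
\end{theorem}

Both lower bounds use one family of pairs in $\R^n=\R\times\R^p\times Z$, whose points are written as $(y,w,z)$.
Let $\varphi$ be strict and $0<\alpha\le\beta\le\min\{r/3,1/6\}$.
Let $\tau>0$ and $\gamma:[0,\beta]\to Z$ be as in Lemma~\ref{L6}, with $K=1$ and $\gamma(\beta)=0$.
Put $B:=\{y=0\}$ and $Q:=\{|y|\ge2\}$.
For a unit vector $v\in\R^p$, define the closed sets
\begin{align*}
A_v&:=Q\cup\bigl\{(y,w,\gamma(h))\mid h\in[0,\beta],\ \norm w\le12,\ \norm{\gamma(h)}\le12,\ (y,\langle w,v\rangle)\in M_h\bigr\},\\
A^*&:=Q\cup\bigl\{(y,w,\gamma(h))\mid h\in[0,\beta],\ \norm w\le12,\ \norm{\gamma(h)}\le12,\ |y|\ge h\bigr\}.
\end{align*}
Note that $A^*\subset A_v$ and that $A^*$ does not depend on $v$.
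We write $\bar w$ for the projection of $w$ onto $12\B$.

\begin{proposition}\label{P6}
\begin{enumerate}
\item $\{A_v,B\}\in\mathcal F_n$.
\item If $x=(y,w,z)$ and $|\langle\bar w,v\rangle|\le\tau$, then $P_{A_v}(x)=P_{A^*}(x)$.
\end{enumerate}
\end{proposition}

\noindent\textbf{Proof.}
(i) By Lemma~\ref{L1}(i), $\tau\le\alpha/2$.
The point $\bar x:=(0,(\tau+2\beta)v,0)$ belongs to $A_v\cap B$, and $\norm{\bar x}\le3\beta\le\min\{r,1/2\}$.
The ball $B_1(\bar x)$ does not meet $Q$.
Given $(y,w,\gamma(h))\in A_v\cap B_1(\bar x)$ and $y'$ with $|y'-y|\le2$, apply Lemma~\ref{L6} with $\xi:=\langle w,v\rangle$ and put $w':=w+(\xi'-\xi)v$.
The components $w$ and $\gamma(h)$ move by at most $5\varphi(2)\le10$, so $(y',w',\gamma(h'))\in A_v$.
Lemma~\ref{L4} with $K=5$ gives uniform $\varphi$-regularity with the constant $12$.

(ii) It suffices to show that any $(y',w',\gamma(h))\in P_{A_v}(x)\setminus Q$ belongs to $A^*$.
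Compare it with the point $(y'',\bar w,\gamma(h))\in A_v$, where $|y''|\ge h$ and $|y''-y|=(h-|y|)_+$.
Since $\norm{w'-w}^2\ge\norm{w'-\bar w}^2+\norm{\bar w-w}^2$, we obtain
$$
(y'-y)^2+\langle w'-\bar w,v\rangle^2\le(h-|y|)_+^2 .
$$
By Lemma~\ref{L5}(ii), $(y',\langle w',v\rangle)$ is a point of $M_h$ nearest to $(y,\langle\bar w,v\rangle)$, and $|y'|\ge h$.
\qed

For the bound in (iii), the curve $\gamma$ is a staircase.
Take $\alpha=\beta$ with $\theta(\beta)\le1/4$, and set
$$
T:=\left\lfloor\frac1{16\,\theta(\beta)^2}\right\rfloor,\qquad \ell:=\frac\beta{T\theta(\beta)},\qquad\text{so that}\quad16\beta^2\le T\ell^2\le32\beta^2\le1 .
$$
Given orthonormal vectors $u_1,\ldots,u_T\in Z$, define, for $s\in[0,T]$,
\begin{equation}\label{stair}
h(s):=\beta\Bigl(1-\frac sT\Bigr),\qquad \gamma(h(s)):=\ell\sum_{i=1}^Tc_i(s)u_i,\qquad c_i(s):=\min\{1,(s-i+1)_+\}.
\end{equation}
This curve has Lipschitz constant $1/\theta(\beta)$ in $h$, as Lemma~\ref{L6} requires, and lies in the unit ball.
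For $j=1,\ldots,T$, let $A^j$ be defined like $A^*$, but with $h\in[h(j),\beta]$.
It depends only on $u_1,\ldots,u_j$.

\begin{proposition}\label{P7}
Let $x=(y,w,z)$.
If either $\norm z>4$, or $|\langle z,u_i\rangle|\le\ell/8$ for all $i\ge j$, then $P_{A^*}(x)=P_{A^j}(x)$.
\end{proposition}

\noindent\textbf{Proof.}
If $\norm z>4$, then $d(x,Q)\le2$, whereas all points of $A^*\setminus Q$ are at distance greater than $3$.
In the other case, the squared distance from $x$ to the part of $A^*$ with parameter $h(s)$ equals
$$
F(s):=(h(s)-|y|)_+^2+\norm{w-\bar w}^2+\norm{\gamma(h(s))-z}^2 .
$$
Let $s>j$ and $\sigma:=s-j+1>1$.
Then $\sum_{i\ge j}c_i(s)=\sigma$ and $\sum_{i\ge j}c_i(s)^2\ge\lfloor\sigma\rfloor\ge\sigma/2$.
Therefore
$$
F(s)-F(j-1)\ge-\frac{2\beta^2\sigma}T+\frac{\ell^2\sigma}2-\frac{\ell^2\sigma}4\ge\frac{\ell^2\sigma}8>0 .
$$
In both cases, all points of $A^*$ nearest to $x$ belong to its subset $A^j$.
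\qed

We use Hoeffding's inequality \cite{H} in the following form: if $v$ is uniformly distributed on $\{\pm p^{-1/2}\}^p$, $\norm w\le R$ and $t>0$, then
\begin{equation}\label{hoef}
\mathbb P\bigl(|\langle w,v\rangle|>t\bigr)\le2\exp\bigl(-pt^2/(2R^2)\bigr).
\end{equation}

\noindent\textbf{Proof of Theorem~\ref{T3}.}
\emph{Upper bounds.}
Take $r$ from Theorem~\ref{T2}(i) with $m=2$ and $\delta=1$, and run averaged projections from $x_0=0$.
Each step costs one query, inequality \eqref{rec2} holds with $c$ independent of $n$, and \eqref{goal} is satisfied once $D(x_k)\le\varepsilon/\sqrt2$.
This proves (i).
By Lemma~\ref{L3}(i), it also proves the upper bound in (iii), as $2\nu=\frac{2-2q}{2q-1}$.

For the lower bounds, we draw a pair at random from a finite subset of $\mathcal F_n$, independently of the seed.
An algorithm admitted in the definition of $N_n(\varepsilon)$ must succeed on this random pair with probability at least $1/2$.
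In both arguments, $v$ is uniform on $\{\pm p^{-1/2}\}^p$.

\emph{Assertion} (ii).
By Lemma~\ref{L2}, we can assume that $\varphi$ is strict.
Put $\beta:=\min\{r/3,1/6\}$.
By Lemma~\ref{L1}(iii), there is an $\alpha\in(0,\beta)$ with $\int_\alpha^\beta du/\theta(u)>12$.
Take
$$
Z:=\R,\qquad p:=n-2,\qquad\gamma(h):=\int_h^\beta\frac{du}{\theta(\max\{u,\alpha\})},\qquad\varepsilon:=\alpha/3 .
$$
The constraint $|\gamma(h)|\le12$ gives $A^*\subset\{|y|\ge\alpha\}$, so no point satisfies \eqref{goal} for the pair $\{A^*,B\}$.

Run the algorithm on $\{A^*,B\}$.
Its $N$ queries and its output are independent of $v$.
By \eqref{hoef}, all these $N+1$ points satisfy the hypothesis of Proposition~\ref{P6}(ii), except with probability at most $2(N+1)\exp(-p\tau^2/288)$.
When they do, the run on $\{A_v,B\}$ with the same seed is identical.
Its output $x$ then has $d(x,A_v)=d(x,A^*)$ and violates \eqref{goal}.
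Hence
$$
N_n(\varepsilon)+1\ge\tfrac14\exp\bigl((n-2)\tau^2/288\bigr),
$$
where $\tau>0$ does not depend on $n$.

\emph{Lower bound in} (iii).
For small $\varepsilon$, take $\alpha=\beta:=5\varepsilon$ and the curve \eqref{stair} in $Z:=(\R^p)^T$.
Let $u_i$ be supported on the $i$th factor and uniform on $\{\pm p^{-1/2}\}^p$ there, with $v,u_1,\ldots,u_T$ independent.
Suppose $N+1\le T/2$.

Consider the auxiliary run in which the $j$th query $x_j$ is answered using the pair $\{A^j,B\}$, and let $x_{N+1}$ be its output.
Each $x_j$ is determined by the seed and $u_1,\ldots,u_{j-1}$, so it is independent of $v,u_j,\ldots,u_T$.
By \eqref{hoef}, every $x_j$ $(j\le N+1)$ satisfies the hypotheses of Proposition~\ref{P6}(ii) and of Proposition~\ref{P7} with index $j$, except with probability at most
$$
2(N+1)\bigl(\exp(-p\tau^2/288)+T\exp(-p\ell^2/2048)\bigr).
$$
This is less than $1/2$ for large $p$.
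Outside the exceptional event, $P_{A_v}(x_j)=P_{A^j}(x_j)$ for all $j\le N+1$, so the true run on $\{A_v,B\}$ coincides with the auxiliary one.
Since $A^{N+1}\subset\{|y|\ge\beta/2\}$, we then have
$$
d(x_{N+1},A_v)+d(x_{N+1},B)\ge\beta/2>2\varepsilon,
$$
and the algorithm fails.
Therefore $\sup_nN_n(\varepsilon)\ge T/2-1$, where $T=\lfloor(5\varepsilon)^{-2\nu}/16\rfloor$.
\qed

\begin{remark}
For $2/3<q\le3/4$, the two classical methods differ qualitatively.
Averaged projections converge locally for every uniformly $[q]$-regular pair and have the best possible order of dimension-free complexity, while alternating projections may fail to converge already in $\R^3$.
\end{remark}

\end{document}
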